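# Speed Limits for Dose-Finding Designs with Late-Onset Toxicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-to-event dose-finding designs save time by assigning doses while toxicity outcomes are pending. Some of these assignments are more aggressive, or more conservative, than those the complete-data design would have made. We study the shortest expected duration that any design can achieve under budgets for these two kinds of incompatible decisions. For interval designs such as BOIN and mTPI-2, a single formula gives its worst-case order, from zero risk up to a constant fraction of the decisions. In two strict-safety regimes we also find the exact asymptotic constant and a design that attains it. If a dose lies on a decision boundary, and fractions $\alpha\ll\eta\ll1$ of the decisions may be aggressive and conservative, the limit is $0.874\,W_{\rm eff}\log(1/\alpha)/\eta$. Here $W_{\rm eff}$ is an explicit functional of the time-to-toxicity distribution, which measures the value of partial follow-up. Capping the number of pending outcomes can be quadratically slower than necessary. For the continual reassessment method there is an open set of scenarios in which duration and risk cannot both be sublinear in the sample size.

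## 1. Introduction

A phase I oncology trial searches a grid of doses for the maximum tolerated dose (MTD), whose probability of dose-limiting toxicity (DLT) is near a target $p^*$. Each patient is observed for a window of length $W$. A *complete-data design* waits for all earlier outcomes before choosing the next dose, so a trial of $N$ patients lasts on the order of $N$ windows. When toxicities appear late, this delays development and keeps eligible patients out of the trial.

*Time-to-event designs* shorten the wait. Examples are TITE-CRM (Cheung and Chappell, 2000), TITE-BOIN (Yuan et al., 2018), TITE-keyboard (Lin and Yuan, 2020), and the probability-of-decision (POD) designs (Zhou et al., 2020; Liu et al., 2021). Zhou and Ji (2020) place them in one framework and measure their risk by counting *incompatible decisions*, that is, assignments that complete follow-up would have overturned. They identify the aggressive ones as a main obstacle to regulatory acceptance, and they use simulation to explore how suspension rules trade risk for speed.

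How fast can a trial be at a given level of risk? The available theory concerns convergence and coherence (Oron et al., 2011; Lin and Yuan, 2020; Zhou and Ji, 2020). To our knowledge it contains no lower bound on duration and no optimality result for a suspension rule. We give three answers.

1. For interval designs, we determine the worst-case trade-off among duration, aggressive decisions and conservative decisions up to constant factors (Theorems 5.1 and 5.2). The lower bound applies even to designs that know the true distributions. The matching design uses no time-to-toxicity model.
2. When aggressive decisions must be rare or impossible, we find the exact asymptotic duration (Theorem 5.3). Partial follow-up shortens the trial by an explicit factor in the first case and gives no first-order gain in the second.
3. The continual reassessment method (CRM) cannot be accelerated in this way (Theorem 5.4). This bears on the theory of curve-based designs, which Zhou and Ji leave open.

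Related work on batched and delayed bandits (Perchet et al., 2016; Joulani et al., 2013) concerns regret rather than agreement with a given design. Burnashev and Tchamkerten (2012) track a single first-passage time from imperfect observations. Our designs take steps that grow like the squared distance to a boundary. We borrow this idea from the walk on spheres (Muller, 1956) and from adaptive Euler schemes (Neuenkirch et al., 2019), whose analysis also uses occupation times.

Section 2 recalls the complete-data designs, and Section 3 formulates the problem. Section 4 introduces two designs, and Section 5 states the main results. Sections 6 and 7 discuss practice and open questions. All proofs are in the appendices.

## 2. Review of Complete-Data Designs

There are $J\ge2$ doses. Patients are assigned one at a time, starting at dose 1.

**Interval designs.** Suppose the current dose $z$ has $s$ DLTs among $n$ patients. The next dose is $z+a(n,s)$, truncated to $\{1,\dots,J\}$, where $a(n,s)\in\{-1,0,1\}$. We call this an *interval design* if there are boundaries $0<\lambda_E<\lambda_D<1$ and a constant $c_0\ge1$ such that
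$$
\#\{\lambda:\lambda n-s>c_0\}-1\;\le\; a(n,s)\;\le\;\#\{\lambda:\lambda n-s\ge -c_0\}-1, \tag{2.1}
$$
where $\lambda$ ranges over $\{\lambda_E,\lambda_D\}$. Thus the design compares $s/n$ with the two boundaries, up to a bounded number of DLTs.

Appendix A verifies (2.1) for CCD (Ivanova et al., 2007), BOIN (Liu and Yuan, 2015), mTPI-2 (Guo et al., 2017), keyboard (Yan et al., 2017) and i3+3 (Liu et al., 2020).

**Continual reassessment method.** The CRM (O'Quigley et al., 1990) uses the working curve $\pi_z(\xi)=p_{0z}^{\exp\xi}$, with $0<p_{01}<\dots<p_{0J}<1$ and a normal prior on $\xi$. It recommends the dose whose posterior mean DLT probability is closest to $p^*$. Escalation is limited to one level at a time.

Except in Section 5.3 and Appendix D, the complete-data design is an interval design.

## 3. A Framework for Speed and Risk

### 3.1 Setup

The $i$th patient treated at dose $z$ has time-to-DLT $T_{z,i}\in(0,\infty]$. These times are independent, with distribution function $F_z$ at dose $z$. Write
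$$
Y_{z,i}=\mathbf 1(T_{z,i}\le W),\qquad p_z=F_z(W),\qquad F_z(u)=p_z\rho_z(u)\quad(0\le u\le W).
$$
We call $\rho_z$ the *onset law*. A *scenario* consists of $p_1\le\dots\le p_J$ and the onset laws. The *margin* of dose $z$ at boundary $\lambda$ is
$$
X^\lambda_{z,n}=\lambda n-S_{z,n},\qquad S_{z,n}=\sum_{i\le n}Y_{z,i}.
$$

A time-to-event design chooses enrollment times $0=\tau_1\le\dots\le\tau_N$ and doses $Z_1=1,Z_2,\dots,Z_N$. It may use the follow-up observed so far and an independent random seed. Patients are assumed to be always available; Section 6.2 treats finite accrual. Let $N_z$ be the final number of patients at dose $z$.

The likelihood factorizes over patients. Hence, given the observed history at a fixed time or a decision time, the pending outcomes are independent. A pending patient followed for time $u$ has DLT probability
$$
q_z(u)=\frac{F_z(W)-F_z(u)}{1-F_z(u)}. \tag{3.1}
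$$

### 3.2 Incompatible Decisions and the Frontier

Following Zhou and Ji (2020), compare $Z_{j+1}$ with the dose that the complete-data design would choose from the doses and eventual outcomes of the first $j$ patients. The decision is *aggressive* if $Z_{j+1}$ is higher and *conservative* if it is lower.

Let $K^+$ and $K^-$ be the expected numbers of such decisions, and let $\mathrm{Dur}=\mathrm E\,\tau_N$. In a given scenario, the *frontier* is
$$
D_N(\kappa^+,\kappa^-)=\inf\{\mathrm{Dur}:K^+\le\kappa^+,\ K^-\le\kappa^-\}.
$$
The infimum includes designs tailored to the scenario. Both budgets are needed, because treating everyone at dose 1 is instantaneous and never aggressive.

Decisions are hardest to predict when a dose is statistically indistinguishable from a boundary. Call $(d,\lambda)$ an *active pair* if $\lambda=\lambda_E$ and $d<J$, or if $\lambda=\lambda_D$ and $d>1$.

**Definition 3.1.** Let $0<\gamma<1$. A scenario is *$\gamma$-critical* if, for some active pair $(d,\lambda)$,

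- $|p_d-\lambda|\le N^{-1/2}$;
- $p_z\le\lambda_E-\gamma$ for $z<d$, and $p_z\ge\lambda_D+\gamma$ for $z>d$;
- $\rho_d(\gamma W)\le1-\gamma$.

Every onset law satisfies the last condition for some $\gamma$.

## 4. Two Time-to-Event Designs

### 4.1 The Margin Design

Choose a buffer $b\in[1,\sqrt N]$ and a safety level $\Lambda\in[1,\infty]$. For $k\ge0$, put
$$
r_k=2^k\lfloor\max(b,b^2/\Lambda)\rfloor,\qquad h_k=c_0+\min\{r_k,\sqrt{r_k(\Lambda+k)}\}.
$$
The *blocks of level $k$* are the intervals $[jr_k,(j+1)r_k)$, $j\ge0$. Such a block is *clear* at dose $z$ if $|X^\lambda_{z,jr_k}|>h_k$ for both boundaries.

Suppose the current dose $z$ has $n$ patients. Take the largest clear block containing $n$, or the level-0 block containing $n$ if none is clear. Let $k$ be its level and $m$ its left endpoint, called the *anchor*.

1. Suspend enrollment until the first $m$ outcomes at dose $z$ are known.
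2. If $m=n$, take the complete-data decision. Otherwise take the decision $\#\{\lambda:X^\lambda_{z,m}>h_k\}-1$.

The rule can be implemented, because a search from the largest block downward finds the anchor using only the first $m$ outcomes.

### 4.2 The Buffered POD Design

Choose $\beta>0$ and $L\ge1$, and put $m_0=\lceil NL^{-1/4}\rceil$ and $R=\lceil NL^{-3/4}\rceil$. At time $t$, with current dose $z$, proceed as follows.

1. Suspend enrollment while $R$ patients have been enrolled in $(t-W,t]$.
2. If fewer than $m_0$ patients at $z$ were enrolled by time $t-W$, take the decision $-1$ and skip the remaining steps.
3. Compute $\hat q_z$ from (3.1), using the empirical distribution of the first $m_0$ patients at $z$ and $0/0=0$. Let $\tilde X^\lambda$ be the current margin with each pending outcome replaced by its $\hat q_z$. Let $\tilde V$ be the sum of $\hat q_z(1-\hat q_z)$ over those pending patients. Boundary $\lambda$ is *passed* if $\tilde X^\lambda>\beta\sqrt{\lambda(1-\lambda)N}$. The decision is the number of passed boundaries minus one.
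4. Suspend enrollment while some passed boundary has $\tilde V>(\tilde X^\lambda)^2/(2L)$.

Step 4 is a large-deviation form of the Probability Suspension Rule (Zhou et al., 2020; Zhou and Ji, 2020), with threshold about $e^{-L}$. The buffer in step 3 is new. Close to a boundary, where waiting costs most, the design takes the lower dose at once.

The *strict version* uses $L=N^{1/4}$ and changes step 4. It suspends while some passed boundary would have margin below $c_0+1$ if all pending outcomes were DLTs. A similar worst-case check appears in R-TPI (Guo et al., 2019).

## 5. Design Properties

### 5.1 The Order of the Frontier

In this subsection, $c$ and $C$ are positive constants that depend only on $J$, the interval design and, where it appears, $\gamma$.

**Theorem 5.1 (guarantees).** *For every $N$ and every scenario, the margin design satisfies*
$$
K^+\le Cb\sqrt N e^{-\Lambda},\qquad K^-\le Cb\sqrt N\{e^{-\Lambda}+\mathbf 1(b>1)\},
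$$
$$
\mathrm{Dur}\le CW\sqrt N\log\Big(1+\frac{\min(\Lambda,\sqrt N)}{b}\Big).
$$

**Theorem 5.2 (frontier).** *Let $N\ge C$ and $0\le\kappa^+\le\kappa^-\le cN$. Define*
$$
b_*=1+\frac{\kappa^-}{\sqrt N},\qquad L_*=\min\Big\{\sqrt N,\ 1+\log\frac{b_*\sqrt N}{\kappa^+}\Big\},
$$
*with $L_*=\sqrt N$ if $\kappa^+=0$. In every $\gamma$-critical scenario,*
$$
cW\sqrt N\log(1+L_*/b_*)\;\le\; D_N(\kappa^+,\kappa^-)\;\le\; CW\sqrt N\log(1+L_*/b_*).
$$
*A single margin design meets both budgets and the upper bound in all scenarios. The same expression is therefore the order of the minimax duration.*

The proofs are in Appendix B. Table 5.1 lists special cases.

**Table 5.1.** Order of the shortest duration in windows, for fixed small $\delta,\eta>0$ and large $N$.

| $\kappa^+$ | $\kappa^-$ | $D_N/W$ |
|---|---|---|
| $0$ | $0$ | $\sqrt N\log N$ |
| $\delta$ | $\delta$ | $\sqrt N\log\log N$ |
| $\kappa\in[\sqrt N,cN]$ | $\kappa$ | $N/\kappa$ |
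| $0$ | $\eta N$ | $\sqrt N\log(1/\eta)$ |
| $\delta$ | $\eta N$ | $\eta^{-1}\log N$ |

In the second row, the complete-data trial is reproduced patient by patient with probability at least $1-2\delta$. The last two rows show an exponential gap between forbidding aggressive decisions and tolerating a small chance that one occurs.

### 5.2 Exact Speed Limits

Assume $\lambda_D<1/2$. Fix an active pair $(d,\lambda)$, the onset laws, and probabilities $p_z<\lambda_E$ for $z<d$ and $\lambda_D<p_z<1$ for $z>d$. Let
$$
p_d=\lambda-\zeta\sigma/\sqrt N,\qquad\sigma^2=\lambda(1-\lambda),
$$
where $\zeta\in\mathbb R$ is fixed. Define the *effective window*
$$
W_{\rm eff}=\int_0^W\frac{1-\rho_d(u)}{1-\lambda\rho_d(u)}\,du .
$$

Let $B$ be Brownian motion with unit variance and drift $\zeta$, started at 0, and let $l_t^y$ be its local time. Put $\iota=1$ if $\lambda=\lambda_E$ and $\iota=-1$ otherwise. Define $\theta$ and $\ell$ by
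$$
\theta+\int_0^\theta\mathbf 1(\iota B_t>0)\,dt=1,\qquad \ell=\mathrm E\,l^0_\theta .
$$
The first equation accounts for the patients whom the design sends to the neighboring dose. We write $x\approx y$ if $\lim_{\eta\to0}\limsup_{N\to\infty}|x/y-1|=0$.

**Theorem 5.3 (exact limits).**

*(i) If $\alpha=\alpha_N\to0$ and $\log(1/\alpha)=o(\sqrt N)$, then*
$$
D_N(\alpha N,\eta N)\approx 2\ell^2\,W_{\rm eff}\,\frac{\log(1/\alpha)}{\eta}.
$$

*(ii) If $\rho_d(u)<1$ for all $u<W$, then*
$$
D_N(0,\eta N)\approx \ell\sqrt{\frac{1-\lambda}{\lambda}}\;W\sqrt N\,\log\frac1\eta .
$$

*For small $\varepsilon>0$, take $\beta=(1-\varepsilon)\eta/\ell$. In the same iterated limit, the buffered POD design with $L=(1+\varepsilon)\log(1/\alpha)$ meets the budgets in (i) and attains the duration within a factor $1+O(\varepsilon)$. Its strict version does so in (ii).*

*When $\zeta=0$,*
$$
\ell=\frac{4(\sqrt2-1)}{\sqrt{2\pi}},\qquad 2\ell^2=\frac{16(\sqrt2-1)^2}{\pi}=0.8738\ldots
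$$

The proof is in Appendix C. Given $\beta$ and $L$, the design uses no knowledge of the scenario. It is thus asymptotically optimal at its own risk level $\eta=\ell\beta$, for every $\zeta$ and every onset law.

The theorem also gives the value of time-to-event modeling. A design that reads each patient's record only at the end of the window sees the same data as if all DLTs occurred at time $W$. In that case $W_{\rm eff}=W$. So in regime (i), the best use of partial follow-up multiplies the duration by $W_{\rm eff}/W$. For uniform onset and $\lambda=0.25$, this factor is $4+12\log(0.75)=0.548$. In regime (ii), the limit does not depend on the onset law.

### 5.3 Curve-Based Designs

Fix $d<J$, and let $\xi_d$ solve $\pi_d(\xi)+\pi_{d+1}(\xi)=2p^*$. Consider true curves that cross the working curve between doses $d$ and $d+1$:
$$
0<p_z<\pi_z(\xi_d)\quad(z\le d),\qquad \pi_z(\xi_d)<p_z<1\quad(z>d). \tag{5.1}
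$$
These curves form a nonempty open set.

**Theorem 5.4 (CRM).** *Let the complete-data design be the CRM, and fix a scenario satisfying (5.1), with arbitrary onset laws. There is $c>0$ such that, for all large $N$, every time-to-event design has*
$$
\mathrm{Dur}/W+K^++K^-\ge cN .
$$

See Appendix D for the proof. An interval design can always be followed exactly in $O(\sqrt N\log N)$ windows. The CRM differs because pooling across doses keeps pulling its estimate back to a decision boundary.

### 5.4 Overdosing Decisions and Incompatible Decisions

An incompatible decision need not be an overdose. For interval designs, however, controlling aggressive decisions does control overdosing. Run the time-to-event and complete-data trials on the same array $(T_{z,i})$.

**Proposition 5.1.** *Suppose the time-to-event design moves at most one level at a time. On the event that it makes no aggressive decision, it treats no more patients at doses $\ge z$ than the complete-data trial, for every $z$. Hence its expected proportion of patients above the MTD exceeds that of the complete-data design by at most $K^+$.*

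This adapts the arrow comparison of Holmes and Salisbury (2012, Theorem 1.3(iv)) to walks that may stay in place. Appendix E gives a direct proof.

## 6. Practical Considerations

### 6.1 Fixed Suspension Rules

A common rule suspends enrollment when more than $R$ outcomes are pending at the current dose (Guo et al., 2019; Zhou and Ji, 2020).

**Proposition 6.1.** *Consider a $\gamma$-critical scenario in which all DLTs occur at time $W$. Suppose a design suspends exactly according to this rule, with $C\le R\le N$. Whatever doses it assigns, $K=K^++K^-$ satisfies*
$$
K\ge c\sqrt{NR},\qquad \mathrm{Dur}+W\ge cW(N/K)^2 .
$$

The proof is in Appendix B.3. By Table 5.1, the margin design needs only $O(N/K)$ windows at the same risk. A suspension rule should therefore depend on the distance to the decision boundary.

### 6.2 Accrual, Cohorts and Safety Rules

All the lower bounds in Section 5 remain valid when arrivals restrict enrollment. The upper-bound proofs control the total time spent in suspension, so Poisson accrual at rate $\nu$ adds at most $N/\nu$ to the expected duration.

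Our results concern cohorts of one and designs without dose-exclusion rules. An exclusion rule may close the neighboring dose permanently, and we do not claim the lower bounds for designs modified in that way.

## 7. Concluding Remarks

For interval designs, the cost of pending outcomes is governed by the time that the margin spends near zero. The asymptotically optimal response is to decide conservatively inside a buffer and to limit the variance of the pending outcomes outside it.

Theorem 5.1 and Proposition 5.1 hold at every sample size. The lower bounds and exact constants are large-sample statements, and we have not calibrated the designs by simulation for trials of 10 to 50 patients. Such calibration is a natural next step, as is the frontier for two-parameter models and for designs with dose exclusion.

## Appendix A. Verification of Condition (2.1)

For CCD and BOIN, (2.1) holds by definition. The exceptional "stay" of i3+3 occurs only when $-1<\lambda_Dn-s<0$, so (2.1) holds there too.

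For mTPI-2 and keyboard, $[\lambda_E,\lambda_D]$ is the equivalence interval. We assume that a full-length subinterval adjoins it on each side. Both designs choose a subinterval with the largest average $\mathrm{Beta}(s+1,n-s+1)$ density.

This posterior is unimodal and concentrates exponentially fast at $s/n$. So for large $n$, the decision is the one indicated by $s/n$ whenever $s/n$ is farther than $(\lambda_D-\lambda_E)/4$ from both boundaries.

If $s/n$ is within that distance of $\lambda$, all but exponentially little mass lies in the two subintervals adjoining $\lambda$. The mass below $\lambda$ is $\Pr\{\mathrm{Bin}(n+1,\lambda)>s\}$. A binomial median is within 1 of the mean, so this mass is at least $1/2+cn^{-1/2}$ when $\lambda n-s>4$, and at most $1/2-cn^{-1/2}$ when $\lambda n-s<-4$. Enlarging $c_0$ covers the finitely many small $n$.

## Appendix B. The Order of the Frontier

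### B.1 Proof of Theorem 5.1

Fix a dose and a boundary, and drop them from the notation. For every DLT probability,
$$
\Pr(S_n=s)\le Cn^{-1/2}\exp\{(\lambda n-s)^2/(8n)\}. \tag{B.1}
$$
If $|s/n-\lambda|\le\min(\lambda,1-\lambda)/2$, this follows by maximizing over $p$ and applying Stirling's formula. Otherwise the right side exceeds 1 for suitable $C$. Consequently,
$$
\Pr(|X_n|\le h)\le Ch/\sqrt n\qquad(h\ge1). \tag{B.2}
$$
Let $Q_k$ count the level-$k$ blocks that start in $[0,N]$ and are not clear, summed over doses. By (B.2),
$$
\mathrm EQ_k\le C\{1+\sqrt N\min(\sqrt N,h_k)/r_k\}. \tag{B.3}
$$

*Risk.* By (2.1), an aggressive decision requires $X_m>h_k$ and $X_n\le c_0$ for some boundary and level, where $m=r_k\lfloor n/r_k\rfloor\ge r_k$. This is impossible if $h_k=c_0+r_k$. So suppose $h_k=c_0+\sqrt{r_k(\Lambda+k)}$.

Condition on $X_n=c_0-y$, with $y\ge0$. Then $S_n-S_m$ is hypergeometric with fewer than $r_k$ draws, and $X_m$ has mean $(m/n)X_n\le c_0-y/2$. A hypergeometric variable with $r$ draws exceeds its mean by $x$ with probability at most $e^{-2x^2/r}$ (Hoeffding, 1963). Hence
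$$
\Pr(X_m>h_k\mid X_n=c_0-y)\le\exp\{-2(\Lambda+k)-y^2/(2r_k)\}.
$$
By (B.1), $\Pr(X_n=c_0-y)\le Cn^{-1/2}e^{y^2/(4r_k)}$. Summing over $y$ gives $C\sqrt{r_k/n}\,e^{-2(\Lambda+k)}$. Summing over $n$, $k$, doses and boundaries, and using $r_0\le b^2$, proves the bound on $K^+$.

A conservative decision requires either the mirror-image event, which obeys the same bound, or an index $n>m$ in a level-0 block that is not clear. The latter is impossible when $b=1$. Otherwise it contributes at most $r_0\mathrm EQ_0\le C(r_0+h_0\sqrt N)\le Cb\sqrt N$, because $h_0\le c_0+b$.

*Duration.* Each positive anchor at each dose causes at most one suspension, of length at most $W$. An anchor of level $k$ begins one of the two halves of a level-$(k+1)$ block that is not clear. There are $O(\sqrt{N/r_0})$ levels with $r_k\le2N$. Thus (B.3) gives
$$
\mathrm{Dur}\le2W\sum_{k:\,r_k\le2N}\mathrm EQ_k\le CW\sqrt N\Big[r_0^{-1/2}+\sum_{k\ge0}\min\Big\{\frac{\sqrt N}{r_k},1,\sqrt{\frac{\Lambda+k}{r_k}}\Big\}\Big].
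$$
If $\Lambda\le b$, then $r_0\ge b^2/(2\Lambda)$ and the bracket is $O(\Lambda/b)$.

If $\Lambda>b$, put $\Lambda'=\min(\Lambda,\sqrt N)\ge b$. At most $2+\log_2(\Lambda'/b)$ levels have $r_k\le\Lambda'$, and the remaining terms sum to $O(1)$. Both cases give the stated bound. ∎

### B.2 Proof of Theorem 5.2

*Upper bound.* Let $C_1\ge1$ be the constant in Theorem 5.1. Take
$$
b=\max\{1,\kappa^-/(2C_1\sqrt N)\},\qquad\Lambda=1+\log(C_1b_*\sqrt N/\kappa^+).
$$
Both budgets are then met. Moreover, $b\ge cb_*$ and $\min(\Lambda,\sqrt N)\le CL_*$, which gives the duration bound.

*Lower bound.* Fix a design that meets the budgets. Number the patients at dose $d$ by $1,2,\dots$, and write $X_n=X^\lambda_{d,n}$.

Call the decision after patient $n$ *high* if the next dose is at least $d+1$ (for $\lambda=\lambda_E$) or at least $d$ (for $\lambda=\lambda_D$). Otherwise call it *low*. A high decision with $X_n<-c_0$ is aggressive. A low decision with $X_n>c_0$ is conservative.

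**Step 1: dose $d$ receives many patients.** Let $I$ count the *stray* transitions, meaning those from a dose other than $d$ that are not one step toward $d$. By Hoeffding's inequality, the expected number of stray complete-data decisions is bounded. So $\mathrm EI\le K^++K^-+C$.

Any $J$ consecutive patients include a patient at $d$ or a stray transition. Hence $N\le J(N_d+I+1)$. With $n_0=\lfloor N/(4J)\rfloor$, Markov's inequality gives
$$
\Pr(N_d\le n_0)\le C(\kappa^-+1)/N. \tag{B.4}
$$

**Step 2: blocks with hidden outcomes.** Divide calendar time into half-open slots of length $\gamma W$. Call $n<N_d$ a *break* if patients $n$ and $n+1$ enter in different slots. There are at most $\tau_N/(\gamma W)$ breaks. Let $M_x$ count those with $X_n\in[x/2,5x/2]$.

Generate patient $i$ from independent variables $Y_i$ and $U_i\sim\rho_d$, with a DLT at follow-up time $U_i$ if $Y_i=1$. Call the patient *late* if $U_i>\gamma W$. This has probability at least $\gamma$.

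We choose a large constant $A_1$, and then a larger constant $A_2$. For $A_2b_*\le x\le\sqrt N/A_2$, set
$$
r=\big\lceil\max\{A_1x,\ x^2/(100+L_*/A_1)\}\big\rceil\le x^2/50 .
$$
There are at least $cN/r$ multiples $j$ of $2r$ in $[n_0/2,n_0-2r]$. Fix one, and consider the block of patients $j+1,\dots,j+2r$. Let $\mathcal I$ be the set of late patients in its first half. Define two events.

- $G_1$: $X_j\in[x,2x]$, $|\mathcal I|\ge\gamma r/2$, and all partial sums of $\lambda-Y_i$ over the block's patients outside $\mathcal I$ lie in $[-x/4,x/4]$.
- $G_2$: all partial sums of $\lambda-Y_i$ over $\mathcal I$ lie in $[-x/4,x/4]$.

Given $\mathcal I$, each partial sum has absolute mean at most $2r/\sqrt N\le x/25$ and variance at most $x^2/100$. By Kolmogorov's maximal inequality, each of the two partial-sum conditions fails with probability at most $1/4$.

Also $|\mathcal I|\ge\gamma r/2$ with probability at least $1/2$. The local central limit theorem for $X_j$, which is independent of the block, now gives
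$$
\Pr(G)\ge cx/\sqrt N,\qquad G=G_1\cap G_2 .
$$
On $G$, $X_n\in[x/2,5x/2]$ throughout the block.

**Step 3: each block costs time or risk.** Let $O$ be the event that patients $j+1,\dots,j+2r+1$ are all enrolled, in a single slot. Let $O^+\subset O$ be the event that at least $r/2$ of the decisions in the block's second half are high. On $G\cap O\setminus O^+$, the block contains at least $r/2$ conservative decisions.

Let $\mathcal F$ be generated by all the underlying variables except $(Y_i)_{i\in\mathcal I}$. On $O$, changing these outcomes does not change anything observed before the slot ends. Hence $G_1\cap O^+\in\mathcal F$.

On this event, if $\sum_{\mathcal I}(\lambda-Y_i)\le-3x$, then $X_n\le-3x/4<-c_0$ throughout the second half. The block then contains at least $r/2$ aggressive decisions.

Stirling's formula gives
$$
\Pr\{\mathrm{Bin}(m,p)\ge mp+t\}\ge ce^{-Ct^2/m}\qquad\text{for }0\le t\le(1-p)m/2,
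$$
uniformly for $p$ in compact subsets of $(0,1)$. Apply this with $m=|\mathcal I|\ge\gamma A_1x/2$ and $t=4x$. For large $A_1$, on $G_1$,
$$
\Pr\Big\{\sum_{\mathcal I}(\lambda-Y_i)\le-3x\,\Big|\,\mathcal F\Big\}\ge ce^{-Cx^2/r}\ge c'e^{-L_*}.
$$
Thus, if $K_j^\pm$ are the expected numbers of incompatible decisions in the block,
$$
\Pr(G\cap O)\le C(e^{L_*}K_j^++K_j^-)/r .
$$

On $G\setminus O$, either $N_d\le n_0$ or the block contains a break counted by $M_x$. Sum over blocks and use (B.4):
$$
\mathrm EM_x\ge\{cx\sqrt N-C(e^{L_*}\kappa^++\kappa^-+1)\}/r .
$$
The subtracted term is at most $Cb_*\sqrt N$. For large $A_2$, therefore,
$$
\mathrm EM_x\ge c\sqrt N\min(1,L_*/x). \tag{B.5}
$$

**Step 4: summing over scales.** Take $x_k=6^kA_2b_*$ for all $k\ge0$ with $x_k\le\sqrt N/A_2$. The assumptions $N\ge C$ and $\kappa^-\le cN$ ensure that $k=0$ is included. The intervals $[x_k/2,5x_k/2]$ are disjoint, so
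$$
\mathrm{Dur}\ge\gamma W\sum_k\mathrm EM_{x_k}\ge cW\sqrt N\sum_k\min(1,L_*/x_k).
$$
The first term of the last sum is at least $\min(1,L_*/b_*)/A_2$. Since $L_*\le\sqrt N$, at least $\log_6\{L_*/(A_2^2b_*)\}$ terms equal 1. The sum is therefore at least $c\log(1+L_*/b_*)$. ∎

### B.3 Proof of Proposition 6.1

Patients enter in batches at times $0,W,2W,\dots$. Every batch has at most $JR+1$ patients, and all but the last have more than $R$. Hence $\mathrm{Dur}+W\ge WN/(JR+1)$, and it suffices to bound $K$.

Put $x=\delta\sqrt R$ for a small constant $\delta$, and suppose $K\le x\sqrt N/(2A_2)$. For large $R$, (B.5) applies with $\kappa^+=\kappa^-=K$. It gives $\mathrm EM_x\ge(c/\delta)\sqrt{N/R}$.

For an upper bound on $M_x$, split $\{1,\dots,N\}$ into intervals of length $R$. The oscillation of $X$ over an interval has mean $O(\sqrt R)$ and is independent of its starting value. By (B.2), the expected number of intervals on which $|X|$ takes a value at most $\sqrt R$ is $O(\sqrt{N/R})$.

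Consecutive breaks are at least $R/(3J)$ apart, unless the batch between them contains at least $R/(3J)$ stray transitions. Therefore
$$
\mathrm EM_x\le C\sqrt{N/R}+C\,\mathrm EI/R\le C'\sqrt{N/R}.
$$
This is a contradiction for small $\delta$. ∎

## Appendix C. Exact Speed Limits

This appendix proves Theorem 5.3. Throughout, $o(\cdot)$ refers to $N\to\infty$ with $\eta$ and a small $\varepsilon>0$ fixed. We keep the terms "high" and "low" from Appendix B. Unless a dose is indicated, all quantities refer to dose $d$, and $t_i$ is the enrollment time of its $i$th patient.

We use two classical inequalities. Let $\Sigma$ be a sum of independent centered variables bounded by 1, with total variance $V$. Bernstein's inequality states that
$$
\Pr(\Sigma\ge x)\le\exp\{-x^2/(2V+2x/3)\}. \tag{C.1}
$$
Kolmogorov's converse (Stout, 1974, Theorem 5.2.2) states that, uniformly as $u\to\infty$ and $u/\sqrt V\to0$,
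$$
\Pr(\Sigma>u\sqrt V)\ge\exp\{-(1+o(1))u^2/2\}. \tag{C.2}
$$

The two cases share one argument. Each patient places a *load* $v_i(u)$ on the trial at follow-up time $u\in[0,W)$, and a margin $x$ supports a total load of about $\varphi(x)$.

| Case | $L$ | $v_i(u)$ | $\varphi(x)$ | $\mu=\lim_N\mathrm E\int_0^Wv_i$ |
|---|---|---|---|---|
| (i) | $\log(1/\alpha)$ | $q(u)\{1-q(u)\}\mathbf 1(T_i>u)$ | $x^2/(2L)$ | $\sigma^2W_{\rm eff}$ |
| (ii) | $N^{1/4}$ | $\mathbf 1(Y_i=0)$ | $x$ | $(1-\lambda)W$ |

Set $v_i=0$ outside $[0,W)$. Each $v_i$ is nonincreasing on $[0,\infty)$, since $q$ is nonincreasing and at most $1/2$.

Put $\beta=\eta/\ell$, $b=\beta\sigma\sqrt N$ and $\omega=\ell\sqrt N/\sigma$, so that $\omega b=\eta N$. In both cases the claim is
$$
D_N\approx\Theta:=\mu\,\omega\int_b^{\sqrt N}\frac{dx}{\varphi(x)} .
$$
With $R$ as in Section 4.2, we have $\varphi(\sqrt N)=o(R)$ and $R=o(N)$.

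### C.1 Occupation of the Boundary

**Lemma C.1.** *Consider designs with $K^++K^-\le C\eta N$ for all large $N$. Let $f_\eta\ge0$ be bounded, almost everywhere continuous functions. Suppose that, for each $\delta>0$, $\int_{-\delta}^\delta f_\eta\to1$ and $\sup_{|y|>\delta}f_\eta(y)\to0$ as $\eta\to0$. Then*
$$
\mathrm E\sum_{n<N_d}f_\eta\{X_n/(\sigma\sqrt N)\}\approx\ell N .
$$

*Proof.* Call the transition after the $n$th patient at $d$ *ideal* if it goes to $d+\iota$ when $\iota X_n>0$ and stays otherwise. At other doses, ideal means one step toward $d$. By (B.2) and Hoeffding's inequality, the number $I'$ of nonideal transitions has mean at most $K^++K^-+O(\sqrt N)$.

Between patients $n$ and $n+1$ at dose $d$, the trial treats exactly $\mathbf 1(\iota X_n>0)$ other patients if all intervening transitions are ideal. Otherwise it treats at most $2J$ patients per nonideal transition. The initial and final stretches are bounded similarly. Hence
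$$
N=N_d+\#\{n<N_d:\iota X_n>0\}+O(I'+1).
$$
Let $n^*$ be the largest $n$ with $n+\#\{i<n:\iota X_i>0\}\le N$. Then $|N_d-n^*|\le C(I'+1)$, so
$$
\Pr(|N_d-n^*|>\delta N)\le C\eta/\delta+o(1). \tag{C.3}
$$

Put $H_N(t)=N^{-1}\sum_{n<tN}f_\eta\{X_n/(\sigma\sqrt N)\}$ for $t\le2$. By Donsker's theorem, $(n^*/N,H_N)$ converges in law to $(\theta,H)$, where
$$
H(t)=\int_0^tf_\eta(B_u)\,du=\int f_\eta(y)\,l_t^y\,dy .
$$
Moments also converge, since $f_\eta$ is bounded. Local time is jointly continuous, and $\sup_yl_2^y$ is square integrable (Revuz and Yor, 1999, Chapters VI and XI). Thus $\sup_{t\le2}|H(t)-l_t^0|\to0$ in $L^2$ as $\eta\to0$.

Outside the event in (C.3), $H_N(N_d/N)$ lies between $H_N(n^*/N-\delta)$ and $H_N(n^*/N+\delta)$. By Cauchy–Schwarz, that event contributes $O(\sqrt{\eta/\delta})+o(1)$ to the expectations. Let $N\to\infty$, then $\eta\to0$, then $\delta\to0$. ∎

Each function $g$ used below satisfies the conditions of the lemma after rescaling and normalization. For such $g$, the lemma reads
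$$
\mathrm E\sum_{n<N_d}g(X_n)\approx\omega\int_{-\sqrt N}^{\sqrt N}g(x)\,dx. \tag{C.4}
$$

To evaluate $\ell$ when $\zeta=0$, we use Lévy's theorem: given $B_t=0$, the time spent positive before $t$ is uniform on $[0,t]$. Therefore
$$
\ell=\mathrm E\int_0^1\mathbf 1(t\le\theta)\,dl_t^0=\int_0^1\frac{\min\{1,(1-t)/t\}}{\sqrt{2\pi t}}\,dt=\frac{4(\sqrt2-1)}{\sqrt{2\pi}} .
$$

### C.2 Lower Bound

Fix designs that meet the budgets. Let $s_n$ be the time of the decision after patient $n$. Let $V_n=\sum_{i\le n}v_i(s_n-t_i)$ be the load at that time.

**Step 1: overloaded high decisions are rare.** Call $n$ *rash* if its decision is high, $X_n\ge\varepsilon b$, and $V_n>(1+\varepsilon)\varphi(X_n)$. We show that the expected number of rash indices is $o(N)$.

In case (ii), $X_n-V_n$ is the margin obtained by counting every pending outcome as a DLT, so it is observable. At a rash index it is below $-c_0$. Given the history, all pending outcomes are DLTs with positive probability. Since $K^+=0$, rash indices almost surely do not occur.

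In case (i), $V_n$ is the conditional variance of $X_n$ given the history. Let $\hat X_n$ be its conditional mean. By Chebyshev's inequality, the expected number of indices with $|X_n-\hat X_n|>L^{1/4}\sqrt{V_n}$ is $o(N)$.

For large $N$, any other rash index satisfies the history-measurable event
$$
E_n=\{\text{decision high},\ V_n\ge\varphi(\varepsilon b),\ \hat X_n+c_0\le u\sqrt{V_n}\},\qquad u^2=\frac{2L}{1+\varepsilon/2}.
$$
On $E_n$ we have $u/\sqrt{V_n}=O(L/\sqrt N)\to0$. By (C.2), the decision is aggressive with conditional probability at least $e^{-L/(1+\varepsilon/4)}$. Hence
$$
\sum_n\Pr(E_n)\le\alpha Ne^{L/(1+\varepsilon/4)}=o(N).
$$

**Step 2: bounded load costs time.** Call $n>R$ *typical* if both of the following hold:

- $|X_j-X_n|\le\varepsilon^2b$ for $n-R\le j\le n$;
- at least $(1-\lambda)R/2$ of patients $n-R+1,\dots,n$ have no DLT.

The expected number of indices $n\le N$ that are not typical is $o(N)$. Call $n<N_d$ *tight* if it is typical, $\varepsilon b\le X_n\le\sqrt N$, and $V_n\le(1+\varepsilon)\varphi(X_n)$.

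Choose $w$ slightly below $\inf\{u:\rho_d(u)=1\}$, so that $\mathrm E\int_0^wv_i\ge(1-\varepsilon)\mu$ for large $N$. When $Y_i=0$, the load $v_i$ is bounded below on $[0,w]$ by a positive constant. For tight $n$, it follows that $t_{n-R+1}<s_n-w$. Otherwise $V_n$ would be at least a constant times $R$, contradicting $\varphi(\sqrt N)=o(R)$.

Define
$$
\Phi(t)=\sum_{j\text{ tight}}\frac{v_{j+1}(t-t_{j+1})}{\varphi(X_j)}\,\mathbf 1(0\le t-t_{j+1}\le w).
$$
Fix $t$ with $\Phi(t)>0$, and let $n$ be the largest tight index with $t_{n+1}\le t$. Every contributing $j$ has $t_{j+1}\ge t-w\ge s_n-w$. So $n-R<j\le n$, and hence $X_j\ge(1-\varepsilon)X_n$. Since loads are nonincreasing,
$$
\Phi(t)\le\frac{V_n+1}{(1-\varepsilon)^2\varphi(X_n)}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}+o(1).
$$

The function $\Phi$ vanishes outside $[0,\tau_N+W]$. The event that $j$ is tight and the value $X_j$ are jointly independent of $T_{j+1}$. Integrating over $t$ and taking expectations gives
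$$
\{1+O(\varepsilon)\}(\mathrm{Dur}+W)\ge\mu\,\mathrm E\sum_{n\text{ tight}}\frac1{\varphi(X_n)}. \tag{C.5}
$$

**Step 3: counting tight indices.** Every $n<N_d$ with $\varepsilon b\le X_n\le\sqrt N$ is tight, rash, not typical, or followed by a conservative decision. Take
$$
g(x)=\frac{\mathbf 1(\varepsilon b\le x\le\sqrt N)}{\varphi(\max(x,b))}.
$$
Then
$$
\mathrm E\sum_{n\text{ tight}}\frac1{\varphi(X_n)}\ge\mathrm E\sum_{n<N_d}g(X_n)-\frac{\eta N+o(N)}{\varphi(b)} .
$$
By (C.4), the first term on the right is
$$
\approx\omega\Big\{\frac{(1-\varepsilon)b}{\varphi(b)}+\int_b^{\sqrt N}\frac{dx}{\varphi(x)}\Big\}.
$$
Recall that $\eta N=\omega b$, and note that $b/\varphi(b)\le2\int_b^{\sqrt N}dx/\varphi(x)$ for small $\eta$. Since $W=o(\Theta)$, (C.5) yields $\mathrm{Dur}\ge\{1-O(\varepsilon)\}\Theta$ in the iterated limit.

### C.3 Upper Bound

We analyze the buffered POD design with the values of $\beta$ and $L$ above, using the strict version in case (ii). At most $R$ outcomes are pending at any time.

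**Step 1: estimation.** Let $\mathcal E_z$ be the event that the empirical distribution function of the first $m_0$ patients at $z$ is uniformly within $\sqrt{L/m_0}$ of $F_z$ on $[0,W]$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $\Pr(\mathcal E_z^c)\le2e^{-2L}$. Whenever step 3 of the design is used at $z$, this event is determined by the history.

On $\mathcal E_z$, the quantities $\tilde X$ and $\tilde V$ differ from the true conditional mean and variance of the margin by at most
$$
CR\sqrt{L/m_0}=O(\sqrt NL^{-1/8}).
$$
This is both $o(b)$ and $o(N/L)$. By Chebyshev's inequality, the current margin $X$ then satisfies
$$
\Pr(|X-\tilde X|>\varepsilon b\mid\text{history})=o(1), \tag{C.6}
$$
uniformly over fixed times and decision times.

**Step 2: aggressive decisions.** An aggressive decision requires a passed boundary whose true margin is at most $c_0$. The strict version excludes this.

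In case (i), consider a decision made on $\mathcal E_z$. At a passed boundary, the conditional mean is $(1+o(1))\tilde X$ and the conditional variance is at most $(1+o(1))\tilde X^2/(2L)$. Since $L=o(\tilde X)$, (C.1) bounds the conditional error probability by $e^{-(1-o(1))L}$. Therefore
$$
K^+\le Ne^{-(1-o(1))L}.
$$

**Step 3: conservative decisions.** With probability tending to one, all the events $\mathcal E_z$ hold, together with the following two.

- For every pair $(z,\lambda')\ne(d,\lambda)$, $|X^{\lambda'}_{z,n}|\ge cm_0$ for $m_0\le n\le N$. This follows from Hoeffding's inequality.
- $|X_n-X_j|\le\varepsilon b$ whenever $j,n\le N$ and $|n-j|\le R$. This follows from Donsker's theorem.

Call the intersection $\mathcal G$. We have $R=o(m_0)$, $b=o(m_0)$ and $R=o(\varphi(m_0))$. So on $\mathcal G$, only the pair $(d,\lambda)$ can cause a conservative decision in step 3 of the design or a suspension in step 4.

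Step 2 of the design makes at most $J(m_0+R)=o(N)$ decisions. By (C.6), apart from $o(N)$ in expectation, all other conservative decisions occur at dose $d$ with $-\varepsilon b\le X_n\le(1+\varepsilon)b$.

By (B.2), $K^-\le C\eta N$, so Lemma C.1 applies. Taking $g$ to be the indicator of this interval in (C.4) gives $K^-\le(1+3\varepsilon)\eta N$ for small $\eta$ and large $N$.

**Step 4: duration.** Each patient is counted in step 1 of the design for a time $W$. That step therefore suspends enrollment for a total time of at most $NW/R=o(\Theta)$.

Whenever step 4 of the design suspends, at least $c\varphi(b)$ outcomes are pending. Its total suspension time is thus always at most $CNW/\varphi(b)$, which is $O(\Theta)$ for fixed $\eta$. It follows that $\mathcal G^c$ contributes $o(\Theta)$ to the expected duration. By (C.6) and Fubini's theorem, so do the suspended times at which $|X-\tilde X|>\varepsilon b$.

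At every remaining suspended time $t$, the current dose is $d$, we have $\tilde X>b$, and
$$
\sum_iv_i(t-t_i)\ge(1-2\varepsilon)\varphi(\tilde X).
$$
In case (i) this follows from $\tilde V>\varphi(\tilde X)$. In case (ii) it holds because the load exceeds $X-c_0-1$.

Each pending patient $i$ is among the last $R$ at dose $d$, so $|X_{i-1}-\tilde X|\le2\varepsilon b$. With $g(x)=\mathbf 1\{x\ge(1-2\varepsilon)b\}/\varphi(x)$, we obtain
$$
\sum_iv_i(t-t_i)\,g(X_{i-1})\ge\frac{1-2\varepsilon}{(1+2\varepsilon)^2}.
$$
Now integrate over $t$. The variable $T_i$ is independent of $g(X_{i-1})\mathbf 1(i\le N_d)$, so
$$
\mathrm{Dur}\le\{1+O(\varepsilon)\}\,\mu\,\mathrm E\sum_{n<N_d}g(X_n)+o(\Theta).
$$
By (C.4), this is at most $\{1+O(\varepsilon)\}\Theta$ in the iterated limit.

The design did not depend on $\varepsilon$. Hence the iterated upper limits of $K^-/(\eta N)$ and $\mathrm{Dur}/\Theta$ are at most 1. Replacing $\beta$ by $(1-\varepsilon)\beta$, and in case (i) $L$ by $(1+\varepsilon)L$, meets both budgets and multiplies the duration bound by $1+O(\varepsilon)$. Together with Appendix C.2, this proves Theorem 5.3. ∎

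## Appendix D. The Continual Reassessment Method

*Proof of Theorem 5.4.* Here patients are numbered in trial order, and constants may depend on the scenario. Write $\pi_z=\pi_z(\xi_d)$ and $K=K^++K^-$, and define
$$
w_z=\frac{-\log\pi_z}{1-\pi_z},\qquad G_n=\sum_{i\le n}w_{Z_i}(Y_i-\pi_{Z_i}).
$$
Then $-G_n$ is the score at $\xi_d$.

**Step 1: the sign of $G_n$ determines the recommendation.** The posterior density of $t=\xi-\xi_d$ is proportional to $e^{Ut-\Gamma(t)}$, where $U=-G_n+\text{const}$ and $\Gamma(0)=\Gamma'(0)=0$.

Each log-likelihood term has a strictly negative second derivative. So $\Gamma$ is convex, and on $[-1,1]$ we have $cn\le\Gamma''\le Cn$ and $|\Gamma'''|\le Cn$.

Put $\psi(t)=2p^*-\pi_d(\xi_d+t)-\pi_{d+1}(\xi_d+t)$. This function is smooth, bounded and increasing, with $\psi(0)=0$ and $\psi'(0)>0$. The recommended dose exceeds $d$ if
$$
\Psi(U)=\int\psi(t)e^{Ut-\Gamma(t)}\,dt
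$$
is positive, and is at most $d$ if it is negative.

Pairing $t$ with $-t$ gives
$$
|\Psi(0)|\le C\int_0^1(t^2+nt^4)e^{-cnt^2}dt+Ce^{-cn}\le Cn^{-3/2}.
$$
Also $t\psi(t)\ge0$. Restricting the integral for $\Psi'$ to the half of $[-1,1]$ where $Ut\ge0$ gives $\Psi'(U)\ge cn^{-3/2}$.

Hence there is a constant $A\ge\max_zw_z$ such that the recommendation exceeds $d$ when $G_n<-A$ and is at most $d$ when $G_n>A$.

**Step 2: $G_n$ is often near zero.** Call $n\in\{0,\dots,N-1\}$ *near* if $|G_n|\le A$. Call it *wrong* if $G_n>A$ and $Z_{n+1}>d$, or if $G_n<-A$ and $Z_{n+1}\le d$. Let $Q$ and $Q'$ be the expected numbers of near and wrong indices.

The sign of $G_n$ is constant on each stretch of indices that are not near. Within such a stretch, compatible decisions reach the correct side in at most $J$ steps and remain there. Thus $Q'\le J(Q+K)$.

By (5.1), $|G_n|$ has conditional drift at most $-c$ at indices that are neither near nor wrong. Its increments never exceed $A$. Therefore
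$$
0\le\mathrm E|G_N|\le-c(N-Q-Q')+A(Q+Q'),
$$
and so $Q+K\ge cN$.

**Step 3: each near index costs time or risk.** Choose $\gamma\in(0,1)$ with $\rho_z(\gamma W)\le1-\gamma$ for all $z$. Choose an integer $r$ with
$$
(r-J)\min_z\{w_z\min(\pi_z,1-\pi_z)\}>2A .
$$
Condition on the seed and the complete records of the first $n$ patients, where $n<N-r$ is near. Consider two events for the next $r$ patients: none has a DLT, or all have DLTs later than $\gamma W$. Each has conditional probability bounded below by a positive constant.

If $\tau_{n+r+1}-\tau_{n+1}\le\gamma W$ on the first event, the design cannot distinguish the two events by then. It assigns the same doses up to patient $n+r+1$ on both.

If all these decisions were compatible, Step 1 would give $Z_{n+r+1}>d$ on the first event and $Z_{n+r+1}\le d$ on the second. So one of the two events contains an incompatible decision.

In either case, the conditional expectation of
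$$
(\tau_{n+r+1}-\tau_{n+1})/W+\#\{\text{incompatible assignments among }n+2,\dots,n+r+1\}
$$
is at least $c$. Summing over $n$ gives $r(\mathrm{Dur}/W+K)\ge c(Q-r)$. Step 2 completes the proof. ∎

## Appendix E. Overdosing

*Proof of Proposition 5.1.* Let $e_z(n)\in\{-1,0,1\}$ be the truncated complete-data move after the $n$th patient at dose $z$. Let $\tilde e_z(n)$ be the time-to-event move, with $\tilde e=e$ for moves that are never made. If no decision is aggressive, then $\tilde e\le e$.

Each array defines an infinite walk from dose 1. For $z\ge2$, the walk alternates between stretches below $z$ and stretches at or above $z$. Let $\mathsf D_z(k)$ and $\mathsf U_z(k)$ be the total lengths of the first $k$ stretches of each kind. Each is computed from the moves on its own side of the cut, and may be infinite.

Suppose the $k$th $-1$ in $e_z$ has index $n$ and is preceded by $k'$ entries $+1$. Then
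$$
\mathsf U_z(k)=n+\mathsf U_{z+1}(k'),\qquad\mathsf U_{J+1}\equiv0 .
$$
Suppose instead that the $k$th $+1$ in $e_{z-1}$ has index $n$ and is preceded by $k'$ entries $-1$. Then
$$
\mathsf D_z(k)=n+\mathsf D_{z-1}(k'+1),\qquad\mathsf D_1\equiv0 .
$$
Lowering the moves can only decrease $n$ and $k'$ in the first recursion, and can only increase them in the second. By induction on $z$, $\tilde{\mathsf U}_z\le\mathsf U_z$ and $\tilde{\mathsf D}_z\ge\mathsf D_z$.

Set $\mathsf U_z(0)=\mathsf D_z(0)=0$. The number of the first $N$ patients who are treated at doses $\ge z$ equals
$$
\max_{k\ge0}\min\{\mathsf U_z(k),\,N-\mathsf D_z(k)\},
$$
the maximum being attained when $k$ is the number of upper stretches begun. This expression is no larger for $\tilde e$ than for $e$, which proves the first claim.

The second claim follows because the probability of at least one aggressive decision is at most $K^+$. ∎
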